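# Parisi-Guided Belief Propagation – Optimal Stable Estimation of Marginals in the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-guided belief propagation (SBP) switches the couplings of a model on gradually and stops when message passing becomes unstable. We determine how accurate such methods can be on the Sherrington–Kirkpatrick model (complete graph, centered Gaussian couplings), at every temperature and for i.i.d. local fields with finite nonzero second moment. Our algorithm is belief propagation with the hyperbolic tangent replaced by a function taken from Parisi's equation. As first the number $N$ of variables and then the number of iterations tend to infinity, we prove the following. (i) If the couplings are observed with Gaussian noise of any fixed positive relative size, the algorithm is optimal among all estimators of the exact means. (ii) With exact couplings, its mean squared error equals the mean of the Parisi measure minus the bottom of its support. No estimator that is insensitive to resampling the couplings of one random node does better. This covers all polynomials of degree $o(N)$, and that range is sharp. (iii) SBP with a fixed schedule has an explicit limiting error, which stays away from the optimum whenever replica symmetry is broken.

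**Index Terms.** Graphical models, belief propagation, probabilistic inference, spin glasses, replica symmetry breaking, low-degree polynomials.

## 1 Introduction

Belief propagation (BP) often fails to converge on frustrated models with strong couplings. Knoll, Weller, and Pernkopf [1] proposed self-guided belief propagation (SBP) as a remedy. It multiplies the couplings by a scaling term $\zeta$, follows the fixed point as $\zeta$ grows from zero, and returns the last stable one. Their analysis of accuracy concerns attractive models whose fields have one sign. In their experiments, however, SBP also improves on BP for frustrated models, and they expect it to do well on dense models with centered random couplings.

This raises a basic question. Once BP has broken down, how much of the exact marginals can still be computed, and by which algorithm?

In this work, we answer it for stable estimators on the Sherrington–Kirkpatrick (SK) model, with Gaussian couplings and i.i.d. fields of finite nonzero second moment. We give the scaling term a different meaning: it measures how much of the couplings has been revealed, and the unrevealed part is averaged over. The result is still a message passing algorithm, with a different nonlinearity. We call it Parisi-guided belief propagation (PGBP).

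Let $\bar q$ be the mean of the Parisi measure and $q_0$ the smallest point of its support. At every temperature, with $N\to\infty$ before the number of iterations grows, we prove three results.

- For every fixed $\zeta<1$, PGBP computes the conditional expectation of the exact means given the revealed couplings. No estimator with the same information is more accurate, whatever its run-time.
- At $\zeta=1$, PGBP has mean squared error $\bar q-q_0$. Its error is asymptotically orthogonal to every *stable* estimator, i.e., every estimator that hardly changes when the couplings of one random node are resampled. Polynomials of degree $o(N)$ are stable, whereas degree $D$ with $D/N\to\infty$ suffices for vanishing error.
- The error of SBP with a fixed schedule follows from a two-dimensional recursion. If $\bar q>q_0$, it exceeds $\bar q-q_0$ by a constant for all such schedules.

The lower bound rests on one observation. A stable estimator that is correlated with the exact means exposes a Gaussian component in the field acting on each variable, and one more round of message passing can exploit that component. Beyond $q_0$, either no larger Gaussian component exists, or repeated rounds would improve the estimator past what is possible.

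Section 2 specifies the model and reviews earlier work, and Section 3 presents the algorithm. Section 4 contains the results and their proofs, and Section 5 concludes.

## 2 Background

### 2.1 Model Specification

We consider the distribution
$$P(x)=\frac1{\mathcal Z}\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big),\qquad x\in\{-1,+1\}^N. \tag{1}$$
We write $\langle\cdot\rangle$ for averages under $P$ and $m=\langle x\rangle$ for the exact means.

A *standard matrix* is symmetric, with zero diagonal and independent $\mathcal N(0,1)$ entries above it. Throughout, $J=\beta G/\sqrt N$ with $G$ standard and $\beta>0$ fixed. The fields $\theta_i$ are independent of $G$ and are i.i.d. copies of a variable $\vartheta$ with $0<\mathbb E\vartheta^2<\infty$. Constant nonzero fields are allowed.

We use the normalized inner product $(a,b)=a\cdot b/N$ and $\|a\|^2=(a,a)$. The error of an estimator $r$ is $\mathbb E\|m-r\|^2$, which is twice the expectation of the MSE used in [1]. Scalar functions act coordinatewise, and $Z$ denotes an independent $\mathcal N(0,1)$ variable. We write $a\simeq b$ if $a-b$, or its norm, tends to zero in probability as $N\to\infty$.

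### 2.2 Belief Propagation (BP)

Given couplings $\hat J$, scaling terms $\zeta_k\in[0,1]$, and functions $g_k:\mathbb R\to[-1,1]$, we start from $\nu^0=0$ and iterate
$$\nu^{k+1}_{i\to j}=g_k\Big(\theta_i+\sum_{l\ne i,j}\operatorname{artanh}\big(\tanh(\zeta_k\hat J_{il})\,\nu^k_{l\to i}\big)\Big). \tag{2}$$
The estimate $\tilde m_i^{k+1}$ is the same expression with the sum over all $l\ne i$, and $\tilde m^0=0$.

BP is the case $\hat J=J$, $g_k=\tanh$, $\zeta_k=1$. By *SBP with a fixed schedule* we mean the same iteration with a deterministic sequence $\zeta_k$ that does not depend on $N$. It uses parallel updates and none of the adaptive refinements of [1].

### 2.3 The Parisi Formula

For a probability measure $\mu$ on $[0,1]$ with distribution function $\alpha$, let $\Phi(q,y)$ solve
$$\partial_q\Phi=-\tfrac{\beta^2}2\big(\Phi''+\alpha(q)\Phi'^2\big),\qquad \Phi(1,y)=\log 2\cosh y,$$
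where primes denote derivatives in $y$. We use four known facts.

**(P1)** The Parisi formula states that
$$\frac1N\log\mathcal Z\simeq\min_\mu\Big\{\mathbb E\Phi(0,\vartheta)-\frac{\beta^2}2\int_0^1q\,\alpha(q)\,dq\Big\}.$$
See [2] and [3, Ch. 14], and [4, Sec. 1] for the statement with random fields. Convergence in probability follows from the usual concentration bounds. We fix a minimizer $\mu$, the Parisi measure, and put
$$q_0=\min\operatorname{supp}\mu,\qquad \bar q=\int q\,d\mu(q).$$
Replica symmetry is *broken* if $\mu$ is not a point mass, i.e., if $\bar q>q_0$. This is the case whenever the de Almeida–Thouless stability condition fails [5].

**(P2)** The function $\Phi(q,\cdot)$ is even, with $|\Phi'|\le1$ and $0<\Phi''\le1$. Its derivatives in $y$ are bounded and jointly continuous, and $\Phi$ depends continuously on $\alpha\in L^1$ in the uniform norm [6], [7]. Put
$$S_ug(y)=\mathbb Eg(y+\beta\sqrt uZ).$$
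If $\alpha$ equals a constant $\kappa>0$ on $[q,q')$, then $e^{\kappa\Phi(q,\cdot)}=S_{q'-q}e^{\kappa\Phi(q',\cdot)}$. If it vanishes there, then $\Phi(q,\cdot)=S_{q'-q}\Phi(q',\cdot)$.

**(P3)** Let $d\xi_q=\beta^2\alpha(q)\Phi'(q,\xi_q)\,dq+\beta\,dB_q$ with $\xi_0=\vartheta$, and let $\Gamma(q)=\mathbb E\Phi'(q,\xi_q)^2$. Then $\Gamma$ has the continuous derivative $\beta^2\mathbb E\Phi''(q,\xi_q)^2$. Moreover, $\operatorname{supp}\mu\subset(0,1)$ and
$$\Gamma(q)=q,\qquad\Gamma'(q)\le1\qquad\text{on }\operatorname{supp}\mu.$$
Indeed, the directional derivative in [8, Thm. 2], averaged over $\vartheta$, shows that $\mu$ is supported on the minimizers of $q\mapsto\int_q^1(\Gamma(s)-s)\,ds$. These are interior points because $\Gamma(0)>0$ and $\Gamma(1)<1$.

**(P4)** We have $\mathbb E\Phi''(0,\vartheta)=1-\bar q$. Indeed, Itô's formula gives $\mathbb E\Phi''(0,\vartheta)=1-\Gamma(1)+\int_0^1\alpha\Gamma'\,dq=1-\int\Gamma\,d\mu$.

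### 2.4 Related Work

Bolthausen [9] analyzed the dense form of BP on the SK model, and Bayati and Montanari [10] developed state evolution for general nonlinearities. Chen and Tang [11] proved convergence to the exact means when the overlap concentrates, which excludes broken replica symmetry.

The nonlinearity $\Phi'(q_0,\cdot)$ is not new. Sellke [12] used its zero-temperature version in the first phase of an optimization algorithm, building on the generalized TAP equations of [13]. He interprets the output heuristically as the root of the tree of near-optimal states. We prove how the output of such an iteration is related to the exact means.

Disorder chaos was proved by Chatterjee [14] without fields and by Chen [4] with fields. The number $u(\zeta)$ below is Chen's limiting overlap between two systems whose couplings have correlation $\zeta^2$. His theorem thus determines the norm of the conditional means for fixed $\zeta<1$, but it does not identify or compute the vector. Chaos was used in [15] to rule out stable *sampling*.

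Optimality of message passing among low-degree polynomials is known for planted rank-one estimation [16], [17], recently up to degree $o(N)$ [18]. There the target is a hidden signal with a known prior. We know of no corresponding result for the means of a model with broken replica symmetry. For recent work on the structure of $\mu$ see [19]; our proof needs only (P1)–(P4).

Three ingredients below are adapted from earlier work. Lemma 5 is Guerra's bound [7] with a shifted covariance. Lemma 6 conditions a free energy on a message passing step, as in [20]. The integration by parts in Lemma 7 is in the spirit of [21].

## 3 Parisi-Guided Belief Propagation (PGBP)

Let $J'$ be an independent copy of $J$. For $\zeta\in[0,1]$, the algorithm sees the fields and the couplings
$$\hat J=\zeta J+\sqrt{1-\zeta^2}\,J'. \tag{3}$$
Since $\mathbb E[J\mid\hat J]=\zeta\hat J$, it is natural to scale the couplings by $\zeta$, as SBP does. At $\zeta=1$ the couplings are known exactly. For $0\le u\le q_0$, define
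$$f_u=\Phi'(u,\cdot)=S_{q_0-u}f_{q_0},\qquad \Psi(u)=\mathbb Ef_u(\vartheta+\beta\sqrt uZ)^2. \tag{4}$$
On this interval, $\Psi=\Gamma$.

**Algorithm 1 (PGBP).** The input consists of $\theta$, $\hat J$, $\zeta$, and a number of iterations $K$.

1. Set $u_0=0$ and $\nu^0=0$.
2. For $k=0,\dots,K-1$, apply (2) with $\zeta_k=\zeta$ and $g_k=f_{\zeta^2u_k}$, and set $u_{k+1}=\Psi(\zeta^2u_k)$.
3. Return $\tilde m^K$.

One iteration takes $O(N^2)$ operations, as for BP. The function $f_{q_0}$ depends only on $\beta$ and the law of $\vartheta$, and we treat it as given. If $\mu$ is a point mass, then $f_{q_0}=\tanh$. We write $u_k(\zeta)$ when the scaling term matters and $u(\zeta)=\lim_ku_k(\zeta)$.

## 4 Theoretical Properties of PGBP

### 4.1 Stable Estimators: Definition

All random objects below are functions of $\theta$, three independent standard matrices $G,G',G''$, and an independent seed. Every standard matrix that we use is a linear combination of these three. Let $\mathcal F_i$ be generated by everything except the $i$-th rows and columns of the matrices, and let $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. These projections commute. For a random vector $p\in\mathbb R^N$, put
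$$\operatorname{Inf}(p)=\frac1N\sum_{i}\mathbb E\|p-\mathbb E_ip\|^2.$$

A sequence of random vectors is **stable** if $\mathbb E\|p\|^2$ stays bounded and $\operatorname{Inf}(p)\to0$. It is *bounded* if $\|p\|$ is at most a deterministic constant. Stable scalars are defined in the same way. This notion concerns the dependence on the input and is distinct from the stability of a fixed point.

Since $\mathbb E_ip$ is the best $\mathcal F_i$-measurable approximation of $p$, an $L$-Lipschitz map, possibly depending on $\theta$, multiplies $\operatorname{Inf}$ by at most $L^2$. In particular, inner products of bounded stable vectors are stable. So are bounded, uniformly continuous, coordinatewise functions of stable vectors and scalars.

**Properties 1 (Accuracy).** Under the assumptions of Section 2.1:

1. For $\zeta=1$, PGBP attains the error $\bar q-q_0$, and no stable estimator does better (see Theorem 10).
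2. For fixed $\zeta<1$, PGBP computes $\mathbb E[m\mid\hat J,\theta]$ and attains the optimal error $\bar q-u(\zeta)$ (see Theorem 11).
3. The error $\bar q-q_0$ persists up to polynomial degree $o(N)$, and this is sharp (see Corollary 12).
4. SBP with a fixed schedule is suboptimal if replica symmetry is broken (see Theorem 13).

We first study the scalar recursion, then message passing, and then the exact means.

### 4.2 Solution Path: Properties

Let $\mathcal L$ be the set of 1-Lipschitz functions $\mathbb R\to[-1,1]$. It is convex, and compact under locally uniform convergence. Let $q^*$ be the largest $u\in[0,1]$ with $f_0\in S_u\mathcal L$. It exists by compactness, and $q^*\ge q_0$.

The operator $S_u$ is injective on $\mathcal L$, as the Fourier transform shows. Hence, for each $u\le q^*$, there is a unique $f_u\in\mathcal L$ with $S_uf_u=f_0$. This extends $f_u$ and $\Psi$ from (4) to $[0,q^*]$. We have $f_u=S_{q^*-u}f_{q^*}$ and $|f_u-f_{u'}|\le\beta|u-u'|^{1/2}$.

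Let $(Y,Y')$ be a centered Gaussian pair with variances $a,b\le q^*$ and covariance $c\in[0,\min(a,b)]$. Integrating out the independent parts gives
$$\mathbb E\,f_a(\vartheta+\beta Y)f_b(\vartheta+\beta Y')=\Psi(c). \tag{5}$$

**Lemma 1.** *(a) The sequence $u_k(\zeta)$ is nondecreasing, and $0\le u(\zeta)-u_k(\zeta)\le\zeta^{2k}$. The function $u(\zeta)$ is nondecreasing and tends to $u(1)=q_0$ as $\zeta\to1$.*

*(b) If $q^*>q_0$, then $\Psi(u)>u$ for all $u\in(q_0,q^*]$.*

*Proof.* By (5) with $a=b=q^*$ and the Hermite expansion, $\Psi$ is a power series with nonnegative coefficients. The function $f_{q^*}$ is bounded and nonconstant, so it is not affine. Hence $\Psi$ is increasing and strictly convex.

First, (P3) gives $\Psi(q_0)=q_0$ and $\Psi'\le1$ on $[0,q_0]$. Thus $u\mapsto\Psi(\zeta^2u)$ is a nondecreasing, $\zeta^2$-Lipschitz self-map of $[0,q_0]$. By strict convexity, $q_0$ is the only fixed point of $\Psi$ in this interval. This proves (a).

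Second, let $q^*>q_0$. We show that $q_0$ is not isolated in $\operatorname{supp}\mu$. Otherwise, $\alpha$ equals a constant $\kappa>0$ on some interval $[q_0,q')$. By (P2), $F=e^{\kappa\Phi(q_0,\cdot)}$ is then a Gaussian convolution of a function of at most exponential growth. So $F$ is entire, with $|F(z)|\le e^{C(1+|z|^2)}$.

The function $f_{q_0}=S_{q^*-q_0}f_{q^*}$ is entire as well. The identity $F'=\kappa f_{q_0}F$ therefore holds on $\mathbb C$, and $F$ has no zeros. By Hadamard's theorem, $\log F$ is a polynomial of degree at most two. Then $f_{q_0}$ is affine, which is impossible.

Finally, $\Gamma(q)=q$ along a sequence decreasing to $q_0$, so $\Psi'(q_0)=\Gamma'(q_0)=1$. Strict convexity gives (b). ∎

### 4.3 Message Passing and Stable Vectors

**Lemma 2.** *(a) If $r$ is a polynomial of degree at most $D$ in the entries of $G$, with coefficients depending on $\theta$, then $\operatorname{Inf}(r)\le2D\,\mathbb E\|r\|^2/N$.*

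*(b) If $F=F(G,\theta)$ and $\|F\|\le1$, then $\operatorname{Inf}(\mathbb E[F\mid\hat J,\theta])\le2/(N(1-\zeta^2))$.*

*Proof.* Expand in Hermite polynomials, conditionally on $\theta$. A term of degree $d$ involves at most $2d$ nodes, which gives (a). The conditional expectation in (b) multiplies such a term by $\zeta^d$, and $d\zeta^{2d}\le1/(1-\zeta^2)$. ∎

Let $p^i$ be $\mathbb E_ip$ with its $i$-th coordinate set to zero, and let $I$ be an independent uniformly random node. For stable $p$,
$$\mathbb E\|p-p^I\|^2\le\operatorname{Inf}(p)+\mathbb E\|p\|^2/N\to0. \tag{6}$$
For a standard matrix $A$ with rows $A_i$, define the *cavity product*
$$(A\star p)_i=A_i\cdot p^i/\sqrt N.$$
Given $\mathcal F_i$, this coordinate is $\mathcal N(0,\|p^i\|^2)$.

**Lemma 3.** *(a) We have $\mathbb E\|A\star p\|^2\le\mathbb E\|p\|^2$ and $\operatorname{Inf}(A\star p)\le\operatorname{Inf}(p)+2\mathbb E\|p\|^2/N$.*

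*(b) If $d$ is stable and $\mathbb E_id_i=0$ for all $i$, then $N^{-1}\sum_id_i\to0$ in $L^2$.*

*(c) Let $p,p'$ be bounded stable vectors and $W$ a bounded stable scalar. Let $A,A'$ be standard matrices with entrywise correlation $\rho$. For bounded, uniformly continuous $\phi$,*
$$\frac1N\sum_i\phi\big(\theta_i,W,(A\star p)_i,(A'\star p')_i\big)\simeq\bar{\mathbb E}\,\phi(\vartheta,W,Y,Y').$$
*Here $\bar{\mathbb E}$ integrates only over $\vartheta$ and an independent centered Gaussian pair with variances $\|p\|^2,\|p'\|^2$ and covariance $\rho\,(p,p')$.*

*Proof.* First, put $Y=A\star p$. We have $\mathbb EY_i^2\le\mathbb E\|p\|^2$, and for $j\ne i$,
$$\sqrt N\,(Y_i-\mathbb E_jY_i)=\sum_{l\ne i,j}A_{il}\,\mathbb E_i(p_l-\mathbb E_jp_l)+A_{ij}\,\mathbb E_ip_j.$$
The coefficients of the $A_{il}$ are $\mathcal F_i$-measurable. Hence $\mathbb E(Y_i-\mathbb E_jY_i)^2\le\mathbb E\|p-\mathbb E_jp\|^2+\mathbb Ep_j^2/N$, and summation gives (a).

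Second, $\mathbb E[d_id_j]=\mathbb E[(d_i-\mathbb E_jd_i)d_j]$. The second moment in (b) is therefore at most $(\operatorname{Inf}(d)\,\mathbb E\|d\|^2)^{1/2}$.

Finally, let $\phi_i$ be the summands in (c). They form a stable vector, and so do the $\mathbb E_i\phi_i$. By (b), the two vectors have asymptotically the same average. Given $\mathcal F_i$, the two cavity products are jointly Gaussian. By (6), their covariance matrix is close to the stated one for all but $o(N)$ indices, and likewise $\mathbb E_iW$ is close to $W$. What remains is an average over the i.i.d. fields, for which the law of large numbers holds uniformly on compact parameter sets. ∎

The next lemma replaces the messages by cavity products.

**Lemma 4.** *Let $\hat J=\beta A/\sqrt N$ with $A$ standard, and let each $g_k$ have bounded first and second derivatives. Define*
$$n^0=0,\qquad n^{k+1}=g_k(\theta+\zeta_k\beta\,A\star n^k). \tag{7}$$
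*For every fixed $k$, we have $\operatorname{Inf}(n^k)=O(1/N)$, and the estimate from (2) satisfies $\tilde m^k\simeq n^k$.*

*Proof.* The bound on $\operatorname{Inf}$ follows from Lemma 3(a). Fix $k\ge1$, and write $p=n^{k-1}$ and $w=n^k$. By Lemma 3(c) and induction, the average of the coordinates of $\zeta_{k-1}\beta\,g'_{k-1}(\theta+\zeta_{k-1}\beta A\star p)$ tends in probability to a constant $b$.

First, we show that
$$z:=Aw/\sqrt N-A\star w-bp\simeq0. \tag{8}$$
We begin with $\operatorname{Inf}(z)=O(1/N)$, for which only the term $Aw/\sqrt N$ needs checking. Mark the resampling of row $j$ by a hat, and write $\hat A\hat w-Aw=\hat A(\hat w-w)+(\hat A-A)w$. The first part is controlled by $\operatorname{Inf}(w)$, because $w$ is bounded and $\|\hat A\|_{\rm op}\le3\sqrt N$ outside an event of exponentially small probability. The second part contributes at most $C(1+\mathbb E\|Aw/\sqrt N\|^2)/N$ after averaging over $j$.

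Put $\Delta_j=1-\mathbb E_j$. The product $(\mathbb E_jz_i)(\mathbb E_iw_j)$ is independent of $A_{ij}$. Expanding $A_{ij}z_iw_j$ therefore gives
$$\mathbb E(z,Aw/\sqrt N)=\mathbb E(z,A\star w)+\mathbb E(w,A\star z)+N^{-3/2}\sum_{i,j}\mathbb E[A_{ij}\,\Delta_jz_i\,\Delta_iw_j].$$
We have $\sum_{i,j}\mathbb E(\Delta_jz_i)^2=O(N)$. Since $|w_j|\le1$, truncating $A_{ij}$ gives $\sum_{i,j}\mathbb EA_{ij}^2(\Delta_iw_j)^2=O(N\log N)$. By Cauchy–Schwarz, the last term above is $o(1)$.

Gaussian integration by parts in row $j$, followed by (6), yields $\mathbb E(w,A\star z)=b\,\mathbb E(p,z)+o(1)$. Hence $\mathbb E\|z\|^2\to0$, which proves (8).

Second, write $\tilde m^{k+1}=g_k(h^k)$ and $\eta=\max|\hat J_{il}|$, which is $O(\sqrt{\log N/N})$ with high probability. Taylor expansion gives, uniformly in $i$ and $l$,
$$\nu^k_{l\to i}=\tilde m^k_l-\zeta_{k-1}\hat J_{il}\,g'_{k-1}(h_l^{k-1})\,\tilde m_i^{k-1}+O(\eta^2).$$
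Since $\operatorname{artanh}(\tanh(a)\nu)=a\nu+O(|a|^3)$, it follows that
$$h_i^k=\theta_i+\zeta_k(\hat J\tilde m^k)_i-\zeta_k\zeta_{k-1}\tilde m^{k-1}_i\sum_l\hat J_{il}^2\,g'_{k-1}(h^{k-1}_l)+O(N\eta^3).$$
The matrix with entries $\hat J_{il}^2-\beta^2/N$ has operator norm tending to zero in probability, by the fourth moment of its spectrum. So we may replace $\hat J_{il}^2$ by $\beta^2/N$.

Finally, suppose that $h^j\simeq\theta+\zeta_j\beta A\star n^j$ for all $j<k$, which is trivial for $j=0$. Then $h^k\simeq\theta+\zeta_k(\hat Jw-\beta bp)$. By (8), this is $\simeq\theta+\zeta_k\beta A\star n^k$, which completes the induction. ∎

### 4.4 Exact Means Along Stable Directions

**Lemma 5.** *Let $0\le a\le q_0$, let $y\in\mathbb R^N$, and let $S\subseteq\{\pm1\}^N$ be nonempty. Let $K$ be a centered Gaussian process on $S$ whose covariance differs from $\frac{\beta^2N}2((x,x')-a)^2$ by at most $\delta N$. Then*
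$$\frac1N\mathbb E\log\sum_{x\in S}e^{K(x)+y\cdot x}\le\frac1N\sum_i\Phi(a,y_i)-\frac{\beta^2}2\int_0^1q\,\alpha(q)\,dq+\delta.$$

*Proof.* We prove this for any measure on $[a,1]$. By continuity, we may take it to have finitely many atoms, one of them at $1$. Let $(w_\gamma)$ be the associated Ruelle cascade, with overlaps $q_{\gamma\gamma'}$ and $q_{\gamma\gamma}=1$. Let $z_1,\dots,z_N$ and $s$ be independent centered Gaussian fields on the cascade. Each $z_i$ has covariance $\beta^2(q_{\gamma\gamma'}-a)$, and $s$ has covariance $\frac{\beta^2N}2(q_{\gamma\gamma'}^2-a^2)$. The cascade representation [3, Thm. 14.2.1] gives
$$\mathbb E\log\sum_\gamma w_\gamma\prod_i2\cosh(y_i+z_i(\gamma))=\sum_i\Phi(a,y_i),\qquad \mathbb E\log\sum_\gamma w_\gamma e^{s(\gamma)}=\frac{\beta^2N}2\int_0^1 q\,\alpha(q)\,dq.$$

Up to $\delta N$, the covariance of $K(x)+s(\gamma)$ exceeds that of $z(\gamma)\cdot x$ by $\frac{\beta^2N}2((x,x')-q_{\gamma\gamma'})^2$. This excess is nonnegative and vanishes on the diagonal. Gaussian interpolation therefore bounds $\mathbb E\log\sum_\gamma w_\gamma\sum_{x\in S}e^{K(x)+s(\gamma)+y\cdot x}$ by the same expression for $z(\gamma)\cdot x$, plus $\delta N$. Enlarging $S$ to $\{\pm1\}^N$ in the latter gives the claim. ∎

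Put $e=f_0(\theta)$ and $X=G\star e=Ge/\sqrt N$. Note that $\|e\|^2\simeq u_1=\Psi(0)\in(0,q_0]$.

**Lemma 6.** *(a) $\mathbb E\langle|(x,e)-u_1|\rangle\to0$.*

*(b) For every bounded Lipschitz $\phi$, we have $\big(m-f_{u_1}(\theta+\beta X),\,\phi(\theta,X)\big)\simeq0$.*

*Proof.* Add an independent diagonal with $\mathcal N(0,2)$ entries to $G$. This leaves $P$ unchanged, alters $X$ and $N^{-1}\log\mathcal Z$ negligibly, and makes $G$ orthogonally invariant. The process $H(x)=\beta\,x\cdot Gx/(2\sqrt N)$ has covariance $\frac{\beta^2N}2(x,x')^2$.

First, apply Lemma 5 given $\theta$, with $a=0$, $K=H$, and $y=\theta+\varepsilon e$. Using Gaussian concentration, (P1), and $\Phi''\le1$, we obtain for each real $\varepsilon$
$$N^{-1}\log\langle e^{\varepsilon\,x\cdot e}\rangle\le\varepsilon u_1+\varepsilon^2/2+o(1)$$
in probability. Chernoff's bound gives (a).

Second, put $\rho(x)=(x,e)/\|e\|^2$ and $S=\{x:|\rho(x)-1|\le\delta\}$. By (a), $P(S)\simeq1$. We decompose
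$$H(x)=K(x)+\beta\rho(x)\,x\cdot X-\tfrac\beta2\rho(x)^2\,e\cdot X,\qquad K(x)=H(x-\rho(x)e).$$
Given $\theta$, the process $K$ is independent of $X$. Its covariance is $\frac{\beta^2N}2\big((x,x')-\rho(x)\rho(x')\|e\|^2\big)^2$.

The vector $X$ is within $o(1)$ in norm of a vector with i.i.d. $\mathcal N(0,u_1)$ entries that is independent of $\theta$. In particular, $(e,X)\simeq0$, so on $S$ we have $|H-K-\beta\,x\cdot X|\le(C\delta+o(1))N$. Since $u_1\le q_0$, (P2) also gives
$$\frac1N\sum_i\Phi(u_1,\theta_i+\beta X_i)\simeq\mathbb E\Phi(u_1,\vartheta+\beta\sqrt{u_1}Z)=\mathbb E\Phi(0,\vartheta).$$

Finally, assume $|\phi|\le1$ and abbreviate $\phi(\theta,X)$ by $\phi$. Apply Lemma 5 given $(\theta,X)$, with $a=u_1$ and $y=\theta+\beta X+\varepsilon\phi$. As in the first step,
$$N^{-1}\log\langle1_S\,e^{\varepsilon\,x\cdot\phi}\rangle\le\varepsilon\big(f_{u_1}(\theta+\beta X),\phi\big)+\varepsilon^2/2+C\delta+o(1).$$
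Take $\varepsilon=\pm\eta$ and $C\delta<\eta^2/4$. Then $(x,\phi)$ is within $\eta$ of $(f_{u_1}(\theta+\beta X),\phi)$ on a set of $P$-measure $1-o(1)$. Since $\eta>0$ is arbitrary, (b) follows. ∎

Let $\langle\cdot\rangle_i$ denote the average in the model from which node $i$ has been deleted.

**Lemma 7.** *If $p$ is bounded and stable, then the scalar $(m,p)$ is stable, and*
$$\big\langle\big((x,p^I)-(m,p)\big)^2\big\rangle_I\simeq0.$$

*Proof.* First, put $Y=G\star p$. Integration by parts in row $i$ gives
$$\mathbb E[e_iY_i\,(m,p^i)]=\beta\,\mathbb E\big[e_i\operatorname{Cov}_P\big((x,p^i),\,x_i(x,p^i)\big)\big].$$
Average over $i$, and use (6) and Lemma 6(a):
$$\mathbb E[(e,Y)(m,p)]=\beta u_1\,\mathbb E\operatorname{Var}_P\big((x,p)\big)+o(1).$$
The left side tends to zero by Lemma 3(b) with $d_i=e_iY_i$. Hence $(x,p)$ concentrates at $(m,p)$ under $P$.

Second, the law of $(x_l)_{l\ne i}$ under $P$ has density $\cosh(\theta_i+J_i\cdot x)/\mathcal Z_i$ with respect to $\langle\cdot\rangle_i$, where $\mathcal Z_i$ is the normalization. Thus $\langle F\rangle_i\le\mathcal Z_i\langle F\rangle$ for every nonnegative function $F$ of these variables. The variables $\mathcal Z_I$ are tight, because $\mathbb E_i\mathcal Z_i\le e^{\beta^2/2}\cosh\theta_i$. Together with (6), this proves the displayed claim.

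Finally, $(m,p)\simeq\langle(x,p^I)\rangle_I$, and $\langle(x,p^i)\rangle_i$ is bounded and $\mathcal F_i$-measurable. So $(m,p)$ is stable. ∎

We call $p$ **calibrated** if it is bounded and stable, $(m,p)\simeq\|p\|^2$, and $\|p\|^2\ge u_1/2$ with probability tending to one. By Lemma 6(a), $e$ is calibrated. For $u>q^*$, set $f_u=f_{q^*}$ and $\Psi(u)=\Psi(q^*)$.

The next lemma is the central step. It applies to every calibrated vector, however that vector was computed, and it allows the norm to be random.

**Lemma 8.** *Let $p$ be calibrated and $U=\|p\|^2$. Then $\max(U-q^*,0)\simeq0$, and*
$$p^+=f_U(\theta+\beta\,G\star p)$$
*is calibrated with $\|p^+\|^2\simeq\Psi(U)$. Moreover, $\mathbb E\|m\|^2\to\bar q$.*

*Proof.* **First, we isolate a Gaussian component of the field at node $i$.** For a vector $v$, define
$$M_i(y;v)=\frac{\langle\sinh(y+\beta\,v\cdot x/\sqrt N)\rangle_i}{\langle\cosh(y+\beta\,v\cdot x/\sqrt N)\rangle_i}.$$
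As a function of $y$, this is a translate of $\tanh$. Also, $m_i=M_i(\theta_i;G_i)$.

Put $Y=G\star p$ and $U_i=\|p^i\|^2$. The event $U_I<u_1/4$ has vanishing probability, and we disregard it. Decompose
$$G_i=G_i^\perp+\frac{Y_i\,p^i}{\sqrt N\,U_i}.$$
Given $\mathcal F_i$, the two parts are independent. Define the $\mathcal F_i$-measurable elements of $\mathcal L$
$$\chi_i=\mathbb E_iM_i(\cdot\,;G_i),\qquad\psi_i=\mathbb E_iM_i(\cdot\,;G_i^\perp).$$

For fixed $y$, and also for $y=\theta_I$, we claim that
$$M_I(y;G_I)\simeq M_I(y+\beta Y_I;G_I^\perp). \tag{9}$$
The arguments of the hyperbolic functions on the two sides differ by $\Delta(x)=\beta Y_i((x,p^i)/U_i-1)$, and $|\Delta|\le C|Y_i|$. Both denominators are at least one. The difference in (9) is therefore at most
$$2e^{C|Y_I|}\,\langle\Delta^2\rangle_I^{1/2}\,\big\langle e^{2|y+J_I\cdot x|}\big\rangle_I^{1/2}.$$
The outer factors are tight. The middle factor tends to zero by Lemma 7 and calibration. This proves (9).

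**Second, we pass to a limit.** The vector $p^+$ is bounded and stable, so $V=(m-p^+,p^+)$ is stable by Lemma 7. Put $W=(U,V)$, and let $\psi_i^e$ be the function $\psi_i$ obtained for $e$ in place of $p$. Every subsequence has a further subsequence along which
$$(\theta_I,W,\chi_I,\psi_I,\psi^e_I)\ \text{ converges in law to }\ (\vartheta,W,\chi,\psi,\psi^e).$$
We keep the letters $W$, $U$, and $V$ for the limits. Calibration and $\|m\|\le1$ give $u_1/2\le U\le1$ in the limit. Applying $\mathbb E_I$ to (9), for both $p$ and $e$, we get
$$\chi=S_U\psi=S_{u_1}\psi^e. \tag{10}$$

By stability, $W$ may be replaced by $\mathbb E_IW$. For bounded continuous $\phi$, relation (9) and the conditional independence of $G_I^\perp$ and $Y_I$ then give
$$\mathbb E[m_I\,\phi(\theta_I,W,Y_I)]\to\mathbb E\big[\psi(\vartheta+\beta\sqrt UZ)\,\phi(\vartheta,W,\sqrt UZ)\big]. \tag{11}$$
Here $Z$ is independent of the limiting tuple. The same holds with the factors $m_I$ and $\psi(\cdot)$ omitted. It also holds for $e$, with $X_I,u_1,\psi^e$ in place of $Y_I,U,\psi$.

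**Third, we identify the limit.** Use (11) for $e$ with $\phi=\phi_1(W)\phi_2(\theta_I,X_I)$, where both factors are bounded and Lipschitz. By Lemma 6(b), replacing $m_I$ by $f_{u_1}(\theta_I+\beta X_I)$ does not change the limit. Hence $\mathbb E[\psi^e\mid\vartheta,W]$ and $f_{u_1}$ agree almost everywhere on $\mathbb R$, and by continuity they agree everywhere. Now (10) gives
$$S_U\,\mathbb E[\psi\mid\vartheta,W]=\mathbb E[\chi\mid\vartheta,W]=f_0.$$
The conditional expectation on the left belongs to $\mathcal L$. By the definition of $q^*$ and the injectivity of $S_U$,
$$U\le q^*\qquad\text{and}\qquad\mathbb E[\psi\mid\vartheta,W]=f_U\qquad\text{almost surely.} \tag{12}$$

**Finally, we draw the conclusions.** At finite $N$, we have $\mathbb EV^2=\mathbb E[V(m_I-p_I^+)p_I^+]$. By (11) and (12), this tends to zero. Lemma 3(c) gives $\|p^+\|^2\simeq\Psi(U)\ge u_1$, so $p^+$ is calibrated.

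Since $M_i$ is a translate of $\tanh$, we have $\chi_i'(\theta_i)=1-\mathbb E_im_i^2$ and $|\chi_i''|\le1$. The derivatives thus converge along with the functions, and by (P4),
$$1-\mathbb E\|m\|^2\to\mathbb E\chi'(\vartheta)=\mathbb Ef_0'(\vartheta)=1-\bar q.$$
None of these conclusions depends on the subsequence. ∎

### 4.5 Accuracy of PGBP

From now on, $n^k$ denotes the iteration (7) for PGBP at $\zeta=1$, so that $A=G$ and $g_k=f_{u_k(1)}$. We have $n^1=e$. By Lemma 8 and induction, $n^k$ is calibrated for every $k\ge1$, and
$$(m,n^k)\simeq\|n^k\|^2\simeq u_k(1). \tag{13}$$

**Theorem 9 (Orthogonality).** *If $r$ is stable with $\mathbb E\|r\|^2\le C^2$, then for every $k\ge1$,*
$$\limsup_{N\to\infty}\mathbb E\,|(m-n^k,r)|\le(1+C)\sqrt{q_0-u_k(1)}.$$

*Proof.* First, we show that every calibrated $p$ satisfies
$$\max(\|p\|^2-q_0,0)\simeq0. \tag{14}$$
If $q^*=q_0$, this is part of Lemma 8. Otherwise, fix $\varepsilon>0$. By Lemma 1(b), some iterate $\Psi^{\circ t}$ maps every $u\ge q_0+\varepsilon$ to $\Psi(q^*)$, which exceeds $q^*$. Applying Lemma 8 $t$ times produces a calibrated vector whose squared norm is $\simeq\Psi^{\circ t}(\|p\|^2)$. By Lemma 8 again, this squared norm is asymptotically at most $q^*$. Hence the probability that $\|p\|^2\ge q_0+\varepsilon$ tends to zero.

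Second, suppose that $\|r\|\le1$, and write $n=n^k$ and $u=u_k(1)$. Define
$$\tilde r=r-\frac{(r,n)}{\max(\|n\|^2,u_1/2)}\,n,\qquad d=(m,\tilde r),\qquad w=n+d\,\tilde r.$$
All three are bounded and stable, the scalar $d$ by Lemma 7. Also, $\|\tilde r\|\le1$ and $(\tilde r,n)\simeq0$. By (13),
$$d\simeq(m-n,r),\qquad(m,w)\simeq u+d^2,\qquad\|w\|^2\simeq u+d^2\|\tilde r\|^2.$$
Put $\lambda=(u+d^2)/(u+d^2\|\tilde r\|^2)\ge1$. Then $\lambda w$ is calibrated, with squared norm $\simeq\lambda(u+d^2)\ge u+d^2$. By (14), $d^2\le q_0-u+o(1)$ in probability.

Finally, for general $r$, apply this to the stable vector $r/\max(1,\|r\|)$ and use Cauchy–Schwarz. ∎

**Theorem 10 (Property 1.1).** *Let $\tilde m^k$ be the output of PGBP at $\zeta=1$. Then*
$$\lim_{N\to\infty}\mathbb E\|m-\tilde m^k\|^2=\bar q-u_k(1),$$
*which decreases to $\bar q-q_0$ as $k\to\infty$. For every stable estimator $r$,*
$$\lim_{k\to\infty}\limsup_{N\to\infty}\Big|\,\mathbb E\|m-r\|^2-(\bar q-q_0)-\mathbb E\|r-\tilde m^k\|^2\Big|=0.$$
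*In particular, $\liminf_N\mathbb E\|m-r\|^2\ge\bar q-q_0$, and a stable estimator attains this error only if it agrees asymptotically with PGBP.*

*Proof.* By Lemma 4, we may replace $\tilde m^k$ by $n^k$. The first claim follows from (13), $\mathbb E\|m\|^2\to\bar q$, and Lemma 1(a). For the second, expand $\|(m-n^k)+(n^k-r)\|^2$ and apply Theorem 9 to the stable vector $n^k-r$. ∎

**Theorem 11 (Property 1.2).** *Fix $\zeta\in[0,1)$. Let $\bar m=\mathbb E[m\mid\hat J,\theta]$ with $\hat J$ as in (3), and let $\tilde m^k$ be the output of PGBP. Then*
$$\lim_{N\to\infty}\mathbb E\|\bar m-\tilde m^k\|^2=u(\zeta)-u_k(\zeta)\le\zeta^{2k},\qquad\lim_{N\to\infty}\mathbb E\|m-\bar m\|^2=\bar q-u(\zeta).$$
*Thus PGBP comes within $\zeta^{2k}$ of the least limiting error among all functions of $(\hat J,\theta)$.*

*Proof.* Write $\hat J=\beta A/\sqrt N$. Let $n_\zeta^k$ be the iteration (7) for PGBP on $A$. The matrix $\check G=\zeta A+\sqrt{1-\zeta^2}\,G''$ is a conditionally independent copy of $G$ given $A$. Let $\check n^l$ be $n^l$ computed from $\check G$. The matrix $G$ has correlation $\zeta$ with $A$ and correlation $\zeta^2$ with $\check G$.

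First, Lemma 3(c) and (5) give, by induction and for $l\ge k$,
$$\|n^k_\zeta\|^2\simeq u_k(\zeta),\qquad(n^l,n_\zeta^k)\simeq u_k(\zeta),\qquad(n^l,\check n^l)\simeq u_l(\zeta). \tag{15}$$
Indeed, in each case the covariance $c$ in (5) is $\zeta^2$ times the previous inner product, and the initial inner product is zero.

Second, put $\bar n^l=\mathbb E[n^l\mid\hat J,\theta]$. By Lemma 2(b), the vector $\bar m-\bar n^l$ is stable. Theorem 9 therefore gives
$$\limsup_N\mathbb E\|\bar m-\bar n^l\|^2=\limsup_N\mathbb E(m-n^l,\bar m-\bar n^l)\le3\sqrt{q_0-u_l(1)}.$$

Finally, $\mathbb E\|\bar n^l\|^2=\mathbb E(n^l,\check n^l)$ and $\mathbb E(\bar n^l,n^k_\zeta)=\mathbb E(n^l,n^k_\zeta)$. Letting $N\to\infty$ and then $l\to\infty$ in (15) yields
$$\mathbb E\|\bar m\|^2\to u(\zeta),\qquad\mathbb E(\bar m,n_\zeta^k)\to u_k(\zeta).$$
The first claim follows from Lemma 4. The second follows from $\mathbb E\|m-\bar m\|^2=\mathbb E\|m\|^2-\mathbb E\|\bar m\|^2$. ∎

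The optimal error therefore never increases along the path, and it tends to $\bar q-q_0$ as $\zeta\to1$. We next determine how far this plateau extends.

**Corollary 12 (Property 1.3).** *Let $\mathcal E_D$ be the least error among polynomials of degree at most $D$ in the couplings, with coefficients depending on $\theta$. Let $\mathcal E^\zeta$ be the least error among functions of $(\hat J,\theta)$. Both $D$ and $\zeta$ may depend on $N$.*

*(a) If $D\to\infty$ and $D=o(N)$, then $\mathcal E_D\to\bar q-q_0$. If $D/N\to\infty$, then $\mathcal E_D\to0$.*

*(b) If $\zeta\to1$ and $N(1-\zeta)\to\infty$, then $\mathcal E^\zeta\to\bar q-q_0$. If $N(1-\zeta)\to0$, then $\mathcal E^\zeta\to0$.*

*Proof.* Let $w_d$ be the expected squared norm of the degree-$d$ part of the Hermite expansion of $m$ in $G$. Then
$$\mathcal E_D=\sum_{d>D}w_d,\qquad\mathcal E^\zeta=\sum_d(1-\zeta^{2d})w_d.$$
In the first regime of (a) and of (b), the optimal estimators are stable by Lemma 2, so Theorem 10 gives the lower bound. For the upper bound, fix $\zeta'<1$. We have $\mathcal E_D\le\mathcal E^{\zeta'}+\zeta'^{2D}$, and eventually $\mathcal E^\zeta\le\mathcal E^{\zeta'}$. Apply Theorem 11 and let $\zeta'\to1$.

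For the second regimes, $|\partial m_i/\partial G_{jl}|\le\beta/\sqrt N$ implies $\sum_dd\,w_d\le\beta^2N/2$. Hence $\mathcal E_D\le\beta^2N/(2D)$ and $\mathcal E^\zeta\le(1-\zeta^2)\beta^2N/2$. ∎

### 4.6 Accuracy of SBP

Theorem 9 reduces the error of a message passing algorithm to its correlation with PGBP. For SBP, this gives the limiting error at every point of the schedule.

**Theorem 13 (Property 1.4).** *Run SBP with a fixed schedule $(\zeta_k)$ on the exact couplings. Put $v_0=c_0=0$ and*
$$v_{k+1}=\mathbb E\tanh^2(\vartheta+\zeta_k\beta Y'),\qquad c_{k+1}=\mathbb E\big[f_{q_0}(\vartheta+\beta Y)\tanh(\vartheta+\zeta_k\beta Y')\big],$$
*where $(Y,Y')$ is centered Gaussian with variances $q_0,v_k$ and covariance $c_k$. Then the error after $k$ iterations tends to $\bar q+v_k-2c_k$.*

*If $\bar q>q_0$, this limit is at least $\bar q-q_0+\varepsilon_0$. The constant $\varepsilon_0>0$ depends only on $\beta$ and the law of $\vartheta$.*

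*Proof.* First, let $s^k$ be the iteration (7) for SBP. By Lemma 3(c), $\|s^k\|^2\simeq v_k$. The same lemma shows, by induction on $k$, that $(n^l,s^k)$ tends in probability to a constant, which tends to $c_k$ as $l\to\infty$. Theorem 9 gives $\mathbb E(m,s^k)\to c_k$, and Lemma 4 gives the formula.

Second, the excess over $\bar q-q_0$ is $q_0>0$ before the first iteration. After $k+1$ iterations it is
$$q_0+v_{k+1}-2c_{k+1}=\mathbb E\big(f_{q_0}(\vartheta+\beta Y)-\tanh(\vartheta+\beta Y'')\big)^2,\qquad Y''=\zeta_kY'.$$
This is a continuous function of the covariance matrix of $(Y,Y'')$. The matrices with $\operatorname{Var}Y=q_0$ and $\operatorname{Var}Y''\le1$ form a compact set, so it suffices to exclude a zero.

At a zero, $Y''$ is determined by $Y$ and $\vartheta$, and hence $Y''=\lambda Y$ for some constant $\lambda$. Then $f_{q_0}(\vartheta+y)=\tanh(\vartheta+\lambda y)$ for all $y$, almost surely. Taking $y=-\vartheta\ne0$ gives $\lambda=1$, so $f_{q_0}=\tanh$. By (P4),
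$$1-\bar q=\mathbb Ef'_{q_0}(\vartheta+\beta Y)=1-\Psi(q_0)=1-q_0,$$
contrary to the assumption. ∎

## 5 Conclusion

We determined which part of the exact means of the SK model a stable estimator can recover, for Gaussian couplings and i.i.d. fields of finite nonzero second moment. That part has squared norm $q_0$ and is computed by BP with a modified nonlinearity. The remainder has squared norm $\bar q-q_0$ and is asymptotically orthogonal to every stable estimator. Introducing the couplings gradually, as in [1], becomes optimal at every temperature once the couplings not yet introduced are averaged over. Under broken replica symmetry, no fixed schedule for SBP achieves the same accuracy.

The results take $N\to\infty$ before the number of iterations, and they do not assert that the messages converge at a fixed $N$. For exact couplings, the lower bound covers stable estimators rather than all polynomial-time algorithms. We have not treated non-Gaussian couplings, nor the sparse graphs and grids that appear in the experiments of [1].

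## References

[1] C. Knoll, A. Weller, and F. Pernkopf. Self-guided belief propagation – a homotopy continuation method. arXiv:1812.01339.

[2] M. Talagrand. The Parisi formula. *Ann. Math.*, 163, 2006.

[3] M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. II. Springer, 2011.

[4] W.-K. Chen. Disorder chaos in the Sherrington–Kirkpatrick model with external field. *Ann. Probab.*, 41, 2013.

[5] F. L. Toninelli. About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model. *Europhys. Lett.*, 60, 2002.

[6] A. Auffinger and W.-K. Chen. On properties of Parisi measures. *Probab. Theory Relat. Fields*, 161, 2015.

[7] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Commun. Math. Phys.*, 233, 2003.

[8] W.-K. Chen. Variational representations for the Parisi functional and the two-dimensional Guerra–Talagrand bound. *Ann. Probab.*, 45, 2017.

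[9] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*, 325, 2014.

[10] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 57, 2011.

[11] W.-K. Chen and S. Tang. On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. *Commun. Math. Phys.*, 386, 2021.

[12] M. Sellke. Optimizing mean field spin glasses with external field. arXiv:2105.03506.

[13] W.-K. Chen, D. Panchenko, and E. Subag. Generalized TAP free energy. *Commun. Pure Appl. Math.*, 76, 2023.

[14] S. Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

[15] A. El Alaoui, A. Montanari, and M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. In *Proc. FOCS*, 2022.

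[16] A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

[17] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.

[18] D. Fu, C. Jones, Y. Sohn, and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[19] P. Lopatto. Parisi measure of the Sherrington–Kirkpatrick model with external field. arXiv:2610.00127.

[20] E. Bolthausen. A Morita type proof of the replica-symmetric formula for SK. In *Statistical Mechanics of Classical and Disordered Systems*. Springer, 2019.

[21] W.-K. Chen and D. Panchenko. An approach to chaos in some mixed $p$-spin models. *Probab. Theory Relat. Fields*, 157, 2013.
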